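# Matrix Quantile Factor Models with Dependent Errors: Sharp Rates without Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Liu, Yu and Zhao proved that the check loss estimator of the matrix quantile factor model converges at rate $L^{-1}$, where $L^2=\min\{p_1p_2,p_1T,p_2T\}$, if all $p_1p_2T$ errors are mutually independent. We keep their estimator and their setting: a fixed number of strong factors, bounded parameters, and error densities bounded below near the quantile. We show that the rate $L^{-1}$ holds as soon as every four errors are independent, whereas three-wise independence admits no uniformly consistent estimator. For correlated errors, the squared rate is the largest average, over a slice of the data array, of coefficients that bound maximal correlations among at most eight errors. This rate is minimax optimal for the resulting class. It is $L^{-1}$ if the coefficients decay like a power of distance larger than two. It is $\min\{p_1,p_2\}^{-1/2}$ for independent series with arbitrary serial dependence. We also give a consistent criterion for the factor numbers and, under two further conditions, a short sequence of convex programs that attains the same rates.

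## 1 Introduction

We consider $T$ matrices of size $p_1\times p_2$ whose entrywise $\tau$-quantiles have the form $\mathbf R\mathbf F_t\mathbf C'$. Kong, Liu, Yu and Zhao (2022), henceforth KLYZ, introduced this model and estimated it by minimizing the check loss. Their main theorem gives the rate
$$L^{-1},\qquad L=(\min\{p_1p_2,p_1T,p_2T\})^{1/2},$$
for the loadings and factors in average Frobenius norm. It assumes that all errors are mutually independent given the factors. We ask how much of this independence is needed, and what rate remains without it.

For factor models of the mean, weakly dependent errors have long been standard. See Bai and Ng (2002) for vectors, and Yu et al. (2022) and Chen and Fan (2023) for matrices. The usual conditions bound low-order moments, so they involve only a few errors at a time.

For quantiles, the available conditions are of a different kind. Chen, Dolado and Gonzalo (2021) treat the vector model under independence, using exponential tail bounds and chaining. He et al. (2020) study alternating iterates for that model under exponential moment conditions on row and column sums. The closest work to ours is Liu (2026), also for the vector model. He assumes that all sums of bounded functions of single errors obey a Hoeffding inequality with variance inflated by a factor $D$, and proves that the optimal rate is then multiplied by $\sqrt D$. For geometrically mixing errors his rate loses logarithmic factors. Each of these results needs exponential control of long sums.

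In this paper we obtain rates for the matrix model without such control. With strong factors, bounded parameters and densities bounded below near the quantile, we prove the following.

1. Four-wise independence gives the rate $L^{-1}$. Under three-wise independence, no estimator is uniformly consistent.
2. Bounds on correlations among at most eight errors give an explicit minimax rate. It covers polynomial mixing in all three directions and long memory. It can equal $L^{-1}$ even when $\sqrt D/L$ diverges.
3. Pairwise independence, with a qualitative condition excluding hidden factors, gives the rate $1/\min\{p_1,p_2,T\}$. This has order $L^{-1}$ when the two smallest dimensions are comparable. In a strongly unbalanced regime it is slower, and we show that it is then exact for the check loss estimator.

The proof bounds the empirical loss from below only, in the spirit of Mendelson (2015). The new step is a linear minorant of the loss, built across dyadic scales, whose leading terms each involve at most two of the three groups of parameters. The full three-way interaction then only has to vanish, at any speed.

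Section 2 sets out the model, and Section 3 contains the rates and lower bounds. Section 4 treats the factor numbers, Section 5 treats computation, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2 Model and Methodology

Fix $\tau\in(0,1)$. We observe
$$\mathbf X_t=\mathbf R_0\mathbf F_{0t}\mathbf C_0'+\mathbf E_t,\qquad t=1,\dots,T,$$
where $\mathbf R_0$ is $p_1\times k_1$, $\mathbf C_0$ is $p_2\times k_2$, and the entries $\varepsilon_{ijt}$ of $\mathbf E_t$ have $\tau$-quantile zero. Probabilities are conditional on the factors, which we treat as nonrandom. Limits are taken as $L\to\infty$. One dimension may stay bounded, and $p_2=k_2=1$ gives the vector model.

Write $N=p_1p_2T$ and $d=\min\{p_1,p_2,T\}$. A *cell* is a triple $e=(e_1,e_2,e_3)=(i,j,t)$. A *slice* is the set of cells with one index fixed, so it has at least $L^2$ cells. We write $\langle\cdot\rangle$ for the average over all indices, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Y\|=\langle|Y|^2\rangle^{1/2}$. Loading matrices are regarded as families of rows, so $\|\mathbf R\|=|\mathbf R|/\sqrt{p_1}$. Products of arrays are entrywise. Constants hidden in $\lesssim$ do not depend on $p_1,p_2,T$.

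The *blocks* of a parameter $\theta=(\mathbf R,\mathbf C,\mathbf F)$ are the rows $\mathbf r_i,\mathbf c_j$ and the matrices $\mathbf F_t$. Put $\|\theta\|^2=\|\mathbf R\|^2+\|\mathbf C\|^2+\|\mathbf F\|^2$. Let $\Theta_B$ be the set of parameters whose blocks have norm at most $B$, which satisfy
$$\mathbf R'\mathbf R=p_1\mathbb I,\qquad \mathbf C'\mathbf C=p_2\mathbb I,\tag{1}$$
and for which $\Sigma_1(\theta)=\langle\mathbf F_t\mathbf F_t'\rangle$ and $\Sigma_2(\theta)=\langle\mathbf F_t'\mathbf F_t\rangle$ are diagonal with nonincreasing entries. Define
$$S(\theta)_e=\mathbf r_i'\mathbf F_t\mathbf c_j,\qquad S_0=S(\theta_0),\qquad \mathbb M(S)=\langle\rho_\tau(X-S)\rangle,$$
where $\rho_\tau(u)=(\tau-1\{u\le0\})u$. We study any estimator satisfying
$$\hat\theta\in\Theta_B,\qquad \mathbb M(S(\hat\theta))\le\mathbb M(S_0).\tag{2}$$
This includes the constrained minimizer of KLYZ.

## 3 Estimation of the Factor Spaces

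### 3.1 Assumptions and main result

**Assumption 3.1.** The numbers $k_1,k_2$, $B\ge1$ and $\mu\in(0,1]$ are fixed, and $\theta_0\in\Theta_B$. In each of $\Sigma_1(\theta_0)$ and $\Sigma_2(\theta_0)$, the diagonal entries and the gaps between them are at least $\mu$.

**Assumption 3.2.** There are variables $U_e$, each uniform on $(0,1)$, and constants $\lambda>0$ and $0<h_0\le\min\{\tau,1-\tau\}$, such that almost surely
$$(U_e-\tau)\varepsilon_e\ge0,\qquad\text{and}\qquad |\varepsilon_e|\le\lambda|U_e-\tau|\ \text{ whenever } |U_e-\tau|\le h_0 .$$

If the errors have densities bounded below near zero, Assumption 3.2 holds with $U_e$ the probability integral transform of $\varepsilon_e$. Thus both assumptions follow from those of KLYZ. Assumption 3.2 persists, with the same $U_e$, if the errors are multiplied by bounded nonnegative volatilities. These may depend on each other and on the errors in any way. Liu (2026) handles exogenous common volatility by conditioning.

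A *window* is the interval $(0,\tau]$ or one of the intervals
$$I_h^+=(\tau+h,\tau+2h],\qquad I_h^-=(\tau-2h,\tau-h],\qquad h=2^{-n}h_0,\ n\ge1 .$$
For a window $I$, let $Z^I_e=1\{U_e\in I\}-|I|$. For an array $Y$, let
$$[Y]=\sup\{\langle Y_ef_1(i)f_2(j)f_3(t)\rangle:\ \|f_1\|,\|f_2\|,\|f_3\|\le1\}.$$
Let $[Y]_m$ be the same supremum with $f_m\equiv1$. It is the normalized spectral norm of the matrix obtained by averaging $Y$ over its $m$-th index.

**Assumption 3.3.** There is a sequence $\delta\to0$ for which (D1) and (D2) hold uniformly over windows $I$ of length $h\ge\delta$, nonrandom arrays $v$ with $|v_e|\le1$, and $m\in\{1,2,3\}$. In addition, (D3) holds.

- **(D1)** The averages $z_l$ of $vZ^I$ over the slices $\{e_m=l\}$ satisfy $E\langle z^2\rangle\lesssim h\delta^2$ or $E\langle z^4\rangle\lesssim\delta^4$.
- **(D2)** $E[vZ^I]_m^2\lesssim h\delta$.
- **(D3)** $\eta:=\sup_I E[Z^I]\to0$, where the supremum is over all windows.

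For a fixed window, linear forms must be of order $\delta$ and bilinear forms of order $\sqrt\delta$. Trilinear forms need only vanish, which says that no factor is hidden in the errors.

**Theorem 3.4.** Under Assumptions 3.1–3.3, every estimator satisfying (2) has $\|S(\hat\theta)-S_0\|=O_p(\delta)$. After a suitable choice of signs for the columns of $\hat{\mathbf R}$ and $\hat{\mathbf C}$, with the matching changes in $\hat{\mathbf F}_t$,
$$\|\hat{\mathbf R}-\mathbf R_0\|+\|\hat{\mathbf C}-\mathbf C_0\|+\|\hat{\mathbf F}-\mathbf F_0\|=O_p(\delta).\tag{3}$$

### 3.2 Explicit rates

Let $\gamma_{ee'}\ge0$ be symmetric with $\gamma_{ee}\ge1$. For sets of cells $A,A'$, put $\gamma(A,A')=\sum_{e\in A,e'\in A'}\gamma_{ee'}$. We say that *$\gamma$ bounds the dependence* if one of the following holds for all disjoint $A,A'$ with $|A|+|A'|\le8$.

- **(G1)** $|\mathrm{corr}(f(U_A),g(U_{A'}))|\le\gamma(A,A')$ for all square integrable $f,g$.
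- **(G2)** $|\mathrm{cov}(f(U_A),g(U_{A'}))|\le\gamma(A,A')^2$ whenever $|f|,|g|\le1$, and the joint densities of any four of the $U_e$ are uniformly bounded.

Define
$$\delta_\gamma^2=\max_e\ \max_{\text{slices }\mathcal S}\ \frac1{|\mathcal S|}\sum_{e'\in\mathcal S}\gamma_{ee'} .$$

**Theorem 3.5.** In each case below, Assumption 3.3 holds with the stated $\delta$, provided that $\delta\to0$. Hence (3) holds under Assumptions 3.1 and 3.2.

(a) If every four of the $U_e$ are independent, $\delta=1/L$.

(b) If $\gamma$ bounds the dependence, $\delta=\delta_\gamma$.

(c) If the $U_e$ are pairwise independent and (D3) holds, $\delta=1/d$.

(d) If $P(|\sum_ew_eZ^I_e|\ge x)\le2\exp\{-x^2/(D\sum_ew_e^2)\}$ for all windows $I$, nonrandom $w$ and $x>0$, then $\delta=\sqrt D/L$.

In cases (a), (b) and (d), $\eta\lesssim\delta^{1/4}$.

Part (a) contains the main theorem of KLYZ. Part (d) with $p_2=1$ recovers the rate that Liu (2026) obtains for strong factors under his concentration assumption. Three examples illustrate (b).

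*Polynomial mixing.* Let $\gamma_{ee'}=\varphi(|e-e'|_\infty)$, with $\varphi$ nonincreasing and $\sum_k k\varphi(k)<\infty$. The sum over any slice is at most $\varphi(0)+8\sum_kk\varphi(k)$, so $\delta_\gamma\lesssim L^{-1}$. It therefore suffices that maximal correlations decay like $k^{-2-\epsilon}$. With the bounded densities in (G2), strong mixing coefficients of order $k^{-4-\epsilon}$ also suffice. No logarithm is lost.

*Long memory.* Let $\gamma_{ee'}\asymp(1+|t-t'|)^{-\beta}1\{(i,j)=(i',j')\}$ with $0\le\beta<1$. Then
$$\delta_\gamma^2\asymp\frac1{p_1p_2}+\frac1{\min\{p_1,p_2\}T^\beta}.$$
Long memory thus leaves the rate $L^{-1}$ intact once $T^\beta\ge\max\{p_1,p_2\}$. By contrast, if the signs of the errors have positive correlations of this order, then $D\gtrsim T^{1-\beta}$. Part (d) then gives no consistency when $T^{1-\beta}\ge p_1p_2$. The case $\beta=0$ applies whenever the $p_1p_2$ series are mutually independent, with no restriction along time.

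*Gaussian copulas.* Let $U_e=\Phi(Y_e)$, where $Y$ is a standardized Gaussian array whose $8\times8$ principal correlation submatrices have eigenvalues at least $c>0$. The maximal correlation of jointly Gaussian vectors is attained by linear functions (Kolmogorov and Rozanov, 1960). Hence (G1) holds with $\gamma_{ee'}=|EY_eY_{e'}|/c$.

### 3.3 Sharpness

**Theorem 3.6.** Let $k_1=k_2=1$, $B=2$ and $\mu=1$. All models below satisfy Assumptions 3.1 and 3.2 with constants depending only on $\tau$.

(i) Let $1/L\le\delta\le1$. There is a Gaussian error array satisfying (G1) with $\delta_\gamma\le\delta$ such that, for an absolute constant $c>0$,
$$\inf_{\hat S}\sup_{\theta_0}P(\|\hat S-S_0\|\ge c\delta)\ge c .$$
For $\delta=1/L$ these errors are independent.

(ii) For all $p_1,p_2,T$ there is a finite family of models with three-wise independent errors and $U_e$, such that every estimator has $P(\|\hat S-S_0\|\ge1/2)\ge1/2$ in at least one of them.

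(iii) Let $p_1\to\infty$ and $\min\{p_2,T\}/p_1^2\to\infty$. There is a model with three-wise independent $U_e$, satisfying (D3), in which every minimizer $\hat\theta$ of $\mathbb M(S(\theta))$ over $\Theta_2$ obeys
$$\lim_{x\downarrow0}\limsup P\big(\|S(\hat\theta)-S_0\|\le x/d\big)=0 .$$

Part (i) shows that the rates in Theorem 3.5(a), and in (b) under (G1), are minimax optimal. Part (ii) shows that four is the exact order of independence required. Part (iii) shows that $1/d$ in Theorem 3.5(c) cannot be replaced by $1/L$, and that (D2) cannot be dropped.

Liu (2026) proves an analogue of (i) for his class. He also uses a hidden common shock to make the check loss estimator inconsistent under uncorrelated errors. Part (ii) uses a related device, but applies to every estimator.

## 4 Model Selection Criterion

We adapt the rank minimization rule of KLYZ. Fix $K_1\ge k_1$ and $K_2\ge k_2$. Let $\mathcal C$ consist of the arrays $S(\theta)$ with $K_1\times K_2$ factors and blocks of norm at most $B$, without normalization. Let $\check S$ minimize $\mathbb M$ over $\mathcal C$. Define $\hat k_1$ and $\hat k_2$ as the numbers of eigenvalues of $N^{-1}\sum_t\check S_t\check S_t'$ and $N^{-1}\sum_t\check S_t'\check S_t$ that exceed a threshold $c_N$.

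**Theorem 4.1.** Suppose that Assumptions 3.1 and 3.2 and (D3) hold, $c_N\to0$ and $c_N/\sqrt\eta\to\infty$. Then $P(\hat k_1=k_1,\hat k_2=k_2)\to1$.

In cases (a), (b) and (d) of Theorem 3.5, the choice $c_N=1/\log L$ works whenever $\delta$ is at most a negative power of $L$. The range of thresholds is narrower than the one KLYZ obtain under independence.

## 5 Computable Estimates

KLYZ leave the computational error of their estimator open. Shen and Xia (2023) give an algorithm for quantile tensor decomposition with independent noise. Here we attain the rate $\delta$ under dependence by combining three known devices: a max-norm relaxation (see Foygel and Srebro, 2011), the higher-order singular value decomposition (De Lathauwer et al., 2000), and Gauss–Newton steps for a convex composite loss (Burke and Ferris, 1995).

Fix $m\in\{1,2,3\}$. Let $\mathrm{mat}(Y)$ arrange an array as a matrix with rows indexed by $e_m$. Let $\mathcal G$ be the set of arrays with $\mathrm{mat}(S)=PQ'$, where $P$ and $Q$ have any number of columns and rows of squared norm at most $B^3$. This convex set contains $S_0$. Write $\dot S_\theta$ for the derivative of $S$ at $\theta$. An increment $a=(\mathbf A_1,\mathbf A_2,\mathbf G)$ is *admissible at $\theta$* if $\mathbf R'\mathbf A_1=0$ and $\mathbf C'\mathbf A_2=0$.

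**Algorithm 1.** The inputs are the data, $k_1,k_2,B$ and a radius $\varrho$.

*Step I.* Minimize $\mathbb M$ over $\mathcal G$, and call the solution $\tilde S$.

*Step II.* Let $\tilde{\mathbf R}/\sqrt{p_1}$ and $\tilde{\mathbf C}/\sqrt{p_2}$ hold the leading $k_1$ and $k_2$ eigenvectors of $\sum_t\tilde S_t\tilde S_t'$ and $\sum_t\tilde S_t'\tilde S_t$. Put $\tilde{\mathbf F}_t=\tilde{\mathbf R}'\tilde S_t\tilde{\mathbf C}/(p_1p_2)$.

*Step III.* Let $\mathcal K$ be the set of $\tilde\theta+a$ with blocks of norm at most $2B$, where $a$ is admissible at $\tilde\theta$ and $\|a\|\le\varrho$. If $\mathcal K$ is empty, return $\tilde\theta$. Otherwise pick $\theta^{(0)}\in\mathcal K$.

*Step IV.* For $n=0,1,\dots$, let $\theta^{(n+1)}$ minimize $\mathbb M(\ell_n(\theta))$ over $\mathcal K$, where $\ell_n(\theta)=S(\theta^{(n)})+\dot S_{\theta^{(n)}}(\theta-\theta^{(n)})$.

Step I is a semidefinite program, and each iteration of Step IV is a second-order cone program. Put $\bar\eta=\sup_IE\|\mathrm{mat}(Z^I)\|_{\rm op}/\sqrt N$, so that $\eta\le\bar\eta$.

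**Theorem 5.1.** Let Assumptions 3.1–3.3 hold. Suppose also that the errors have uniformly bounded densities near zero, and that $\varrho\to0$ with $\bar\eta=o(\varrho^4)$. If $n\ge\log_2(1/\delta)$, then $\|S(\theta^{(n)})-S_0\|=O_p(\delta)$, and the normalized version of $\theta^{(n)}$ satisfies (3).

Under four-wise independence, or in the polynomial mixing example, take $m$ to be the longest direction. Inequality (C.3) below gives $\bar\eta\lesssim L^{-1/4}$. Then $\varrho=1/\log L$ and $\lceil\log_2L\rceil$ iterations yield the rate $L^{-1}$.

## 6 Conclusion and Discussion

With strong factors and bounded parameters, the convergence rate of the matrix quantile factor estimator follows from conditions on a few errors at a time. Four-wise independence is enough for the rate of KLYZ, and correlation enters through its averages over slices.

Several questions remain. We do not derive limit distributions under these conditions. Theorem 3.6(iii) concerns only the check loss estimator, and another estimator might do better in that regime. Finally, Theorem 5.1 does not cover the randomly initialized alternating algorithm of KLYZ.

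## Supplementary Material

### A. Preliminary lemmas

Let $\sigma_e=\mathrm{sign}(U_e-\tau)$ and $\psi_e=\tau-1\{U_e\le\tau\}$, so that $\psi=-Z^{(0,\tau]}$. Since $\sigma_e\varepsilon_e\ge0$, checking the two signs gives a form of the identity of Knight (1998):
$$\mathbb M(S_0+Y)-\mathbb M(S_0)=-\langle\psi Y\rangle+\langle(\sigma Y-|\varepsilon|)_+\rangle .\tag{A.1}$$
Hence, for every array $\omega$ with entries in $[0,1]$, random or not,
$$\mathbb M(S_0+Y)-\mathbb M(S_0)\ge-\langle\psi Y\rangle+\langle\omega(\sigma Y-|\varepsilon|)\rangle .\tag{A.2}$$
By Assumption 3.2, $|\varepsilon_e|\le2\lambda h$ when $U_e\in I_h^\pm$. We write $Z^{hs}$ for $Z^{I_h^s}$, where $s=\pm1$.

Let $\|Y\|_*$ be the infimum of $\sum\|f_1\|\|f_2\|\|f_3\|$ over all ways of writing $Y$ as a sum of arrays $f_1(i)f_2(j)f_3(t)$. Then $\|Y\|\le\|Y\|_*$ and $|\langle ZY\rangle|\le[Z]\|Y\|_*$. By Cauchy–Schwarz, $\|S(\theta)\|_*\le\|\mathbf R\|\|\mathbf C\|\|\mathbf F\|$. Since $S$ is trilinear, for bounded $\|\theta\|,\|\theta'\|,\|a\|$ we have $\|\dot S_\theta a\|\lesssim\|a\|$ and
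$$\|S(\theta+a)-S(\theta)-\dot S_\theta a\|_*\lesssim\|a\|^2,\qquad \|(\dot S_\theta-\dot S_{\theta'})a\|\lesssim\|\theta-\theta'\|\|a\|.\tag{A.3}$$

**Lemma A.1.** Let $\theta_1,\theta_2$ satisfy (1), with $\Sigma_1(\theta_1),\Sigma_2(\theta_1)\succeq\mu\mathbb I$.

(i) If $a$ is admissible at $\theta_1$, then $\|\dot S_{\theta_1}a\|^2\ge\mu\|a\|^2$.

(ii) Suppose that $\Delta=S(\theta_2)-S(\theta_1)$ has $\|\Delta\|^2\le\mu/2$. Then $S(\theta_2)=S(\theta_1+a)$ for an admissible $a$ with $\|a\|^2\le5\|\Delta\|^2/\mu$. Each block of $\theta_1+a$ has at most $\sqrt2$ times the norm of the corresponding block of $\theta_2$.

*Proof.* (i) The arrays $\mathbf A_1\mathbf F_{1t}\mathbf C_1'$, $\mathbf R_1\mathbf F_{1t}\mathbf A_2'$ and $\mathbf R_1\mathbf G_t\mathbf C_1'$ are mutually orthogonal. Their squared norms are at least $\mu\|\mathbf A_1\|^2$, $\mu\|\mathbf A_2\|^2$ and $\|\mathbf G\|^2$.

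(ii) Put $H_1=\mathbf R_1'\mathbf R_2/p_1$ and $H_2=\mathbf C_1'\mathbf C_2/p_2$. Let $s_l\le1$ be the singular values of $H_1$, and let $P$ project onto the columns of $\mathbf R_2$. Since $(\mathbb I-P)\Delta_t=-(\mathbb I-P)\mathbf R_1\mathbf F_{1t}\mathbf C_1'$,
$$\|\Delta\|^2\ge\mu|(\mathbb I-P)\mathbf R_1|^2/p_1=\mu\sum_l(1-s_l^2).$$
Thus $s_l^2\ge1/2$, and the same holds for $H_2$. Define
$$\theta_1+a=(\mathbf R_2H_1^{-1},\ \mathbf C_2H_2^{-1},\ H_1\mathbf F_{2t}H_2').$$
This $a$ is admissible, $S(\theta_1+a)=S(\theta_2)$, and the bound on blocks holds. Moreover $\|\mathbf A_1\|^2=\sum_l(s_l^{-2}-1)\le2\|\Delta\|^2/\mu$, and likewise for $\mathbf A_2$. Finally $\mathbf G_t=\mathbf R_1'\Delta_t\mathbf C_1/(p_1p_2)$, so $\|\mathbf G\|\le\|\Delta\|$. ∎

**Lemma A.2.** Let Assumptions 3.1 and 3.2 hold, and let $\mathbb M(\hat S)\le\mathbb M(S_0)$. If $\hat S\in\mathcal C$ and $\eta\to0$, then $\|\hat S-S_0\|^2=O_p(\sqrt\eta)$. If $\hat S\in\mathcal G$ and $\bar\eta\to0$, then $\|\hat S-S_0\|^2=O_p(\sqrt{\bar\eta})$.

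*Proof.* Put $\Delta=\hat S-S_0$ and $b=2B^3$, so that $|\Delta_e|\le b$. Fix a dyadic $h\asymp\sqrt\eta$. In (A.2) take $\omega_e=(1+s\Delta_e/b)/2$ if $U_e\in I_h^s$, and $\omega_e=0$ outside these two windows. Put
$$Y_s=\tfrac12(1+s\Delta/b)(s\Delta-2\lambda h).$$
Then $Y_++Y_-=\Delta^2/b-2\lambda h$, and therefore
$$0\ge-\langle\psi\Delta\rangle+h\|\Delta\|^2/b-2\lambda h^2+\sum_s\langle Z^{hs}Y_s\rangle .$$
For $\hat S\in\mathcal C$, both $\Delta$ and $\Delta^2$ are sums of boundedly many products of bounded functions of $i$, of $j$ and of $t$. Thus $\|\Delta\|_*,\|Y_s\|_*\lesssim1$, and the terms containing $\psi$ or $Z$ are $O_p(\eta)$. This proves the first claim.

For $\hat S\in\mathcal G$, we have $\mathrm{mat}(\Delta)=PQ'$ with bounded rows. Taking tensor squares of the rows gives the same form for $\Delta^2$. Any array $Y$ of this form satisfies $|\langle ZY\rangle|\lesssim\|\mathrm{mat}(Z)\|_{\rm op}/\sqrt N$. Repeat the argument with $h\asymp\sqrt{\bar\eta}$. ∎

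### B. Proofs of Theorems 3.4 and 4.1

**Proposition B.1.** Let Assumptions 3.1–3.3 hold, and let $\varrho\to0$. There are $c>0$ and random variables $\nu=o_p(1)$ with the following property. For each $\pi>0$ there is a constant $\kappa_\pi$ such that, for large $L$ and with probability at least $1-\pi$,
$$\mathbb M(S(\theta)+W)-\mathbb M(S_0)\ge c\|S(\theta)-S_0\|^2-\kappa_\pi\delta^2-\nu\|W\|_*$$
simultaneously for all arrays $W$ and all $\theta\in\Theta_B$ with $\|S(\theta)-S_0\|\le\varrho$.

*Proof.* **Step 1: linearization.** Put $\Delta=S(\theta)-S_0$. Take $a$ from Lemma A.1(ii) with $\theta_1=\theta_0$ and $\theta_2=\theta$. Let $q=\|a\|$ and $V=\dot S_{\theta_0}a$. By that lemma and (A.3),
$$q\asymp\|\Delta\|,\qquad \mu q^2\le\|V\|^2\lesssim q^2,\qquad \|\Delta-V\|_*\lesssim q^2 .$$
Denote the blocks of $a$ by $a^1_i$, $a^2_j$ and $a^3_t=\mathrm{vec}\,\mathbf G_t$. Write $a^m_l=\alpha^m_ln^m_l$, with $n^m_l$ a unit vector and $0\le\alpha^m_l\le3B$. Then $q^2=\sum_m\|\alpha^m\|^2$ and
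$$V_e=B^2\sum_{m=1}^3a^m_{e_m}\cdot x^m_e,\qquad (x^1_e,x^2_e,x^3_e)=B^{-2}(\mathbf F_{0t}\mathbf c_{0j},\ \mathbf F_{0t}'\mathbf r_{0i},\ \mathbf c_{0j}\otimes\mathbf r_{0i}).$$
The vectors $x^m_e$ are nonrandom, do not depend on $\theta$, and have norm at most one.

**Step 2: the weights.** Let $K=\max\{3B/h_0,\,4\lambda B^2/\mu\}$, and let $M\ge1$ be a constant chosen in Step 5. Let $\mathcal H$ be the set of $h=2^{-n}h_0$, $n\ge1$, with $h\ge M\delta$. For large $L$ it is nonempty, and its least element satisfies $h_*<2M\delta$. Define
$$\chi^m_h(l)=\min\Big\{1,\Big(\frac{\alpha^m_l}{Kh}-1\Big)_+\Big\}.$$
Then $h\chi^m_h(l)$ is the length of $(h,2h]\cap(0,\alpha^m_l/K]$. It vanishes unless $h<\alpha^m_l/K$. Since $\alpha^m_l/K\le h_0$,
$$\sum_{h\in\mathcal H}h\chi^m_h(l)=\Big(\frac{\alpha^m_l}K-h_*\Big)_+,\qquad \sum_{h\in\mathcal H}h^2\chi^m_h(l)\le\Big(\frac{\alpha^m_l}K\Big)^2 .\tag{B.1}$$
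For $h\in\mathcal H$ and $s=\pm1$, put
$$w_{hs}(e)=\frac16\sum_m\chi^m_h(e_m)\,(1+s\,n^m_{e_m}\cdot x^m_e)\in[0,1],\qquad Y_{hs}=w_{hs}(sV-2\lambda h).$$
The windows $I_h^s$ are disjoint. Set $\omega_e=w_{hs}(e)$ if $U_e\in I_h^s$ with $h\in\mathcal H$, and $\omega_e=0$ otherwise. Applying (A.2) with $Y=V+(\Delta-V+W)$ gives
$$\begin{aligned}\mathbb M(S(\theta)+W)-\mathbb M(S_0)\ge{}&\sum_{h,s}h\langle Y_{hs}\rangle+\sum_{h,s}\langle Z^{hs}Y_{hs}\rangle-\langle\psi V\rangle\\&-([\psi]+\|\omega\|)\,\|\Delta-V+W\|_* .\end{aligned}\tag{B.2}$$

**Step 3: the first sum.** We have
$$Y_{h+}+Y_{h-}=\frac13\sum_m\chi^m_h\{(n^m\cdot x^m)V-2\lambda h\}.$$
By (B.1), the array $\sum_{h,m}h\chi^m_h\,n^m\cdot x^m$ differs entrywise from $V/(KB^2)$ by at most $3h_*$. With the second part of (B.1) and the choice of $K$, this yields
$$\sum_{h,s}h\langle Y_{hs}\rangle\ge\frac{\|V\|^2}{3KB^2}-h_*\|V\|-\frac{2\lambda q^2}{3K^2}\ge c_0q^2-2M\delta\|V\|,\qquad c_0=\frac{\mu}{6KB^2}.$$

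**Step 4: the second sum.** Let $\mathcal V$ consist of the constant array $1$, the coordinates of $x^1,x^2,x^3$, and all products of two such coordinates. This list has bounded size, is nonrandom, and does not depend on $\theta$.

Expanding the inner products writes $Y_{hs}$ as a sum of boundedly many terms, each a bounded multiple of
$$v_e\,f(e_m)\,g(e_{m'}),\qquad v\in\mathcal V,\quad |f|\le\chi^m_h,\quad |g|\le\alpha^{m'} .$$
For the terms containing $2\lambda h$, take $m'=m$ and $g=h1\{\chi^m_h>0\}$.

Suppose that $m\ne m'$, and let $m''$ be the third direction. The term contributes at most a constant times $[vZ^{hs}]_{m''}\|\chi^m_h\|q$. By (B.1), $\sum_hh^2\|\chi^m_h\|^2\le q^2$. Cauchy–Schwarz in $h$ therefore bounds the total of these contributions by a constant times $\Gamma q^2$, where
$$\Gamma^2=\sum_{h,s,v,m}h^{-2}[vZ^{hs}]_m^2 .$$
By (D2), $E\Gamma^2\lesssim\sum_{h\in\mathcal H}\delta/h\le2/M$.

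Suppose that $m=m'$, and let $z$ denote the averages of $vZ^{hs}$ over the slices $\{e_m=l\}$. Put $\zeta=(|z|-h/\sqrt M)_+$. The term contributes at most a constant times
$$\langle|z|\chi^m_h\alpha^m\rangle\le M^{-1/2}h\langle\chi^m_h\alpha^m\rangle+\|\zeta\|q .$$
By (B.1), the total of these contributions is at most a constant times $M^{-1/2}q^2+\Lambda q$, where $\Lambda=\sum_{h,s,v,m}\|\zeta\|$. Since $\zeta\le\min\{|z|,\sqrt Mz^2/h\}$, either alternative in (D1) gives
$$E\Lambda\lesssim\sum_{h\in\mathcal H}\big(\delta\sqrt h+\sqrt M\delta^2/h\big)\lesssim\delta .$$

**Step 5: conclusion.** Condition (D1) for the window $(0,\tau]$ gives $|\langle\psi V\rangle|\le\Lambda_0q$, where $\Lambda_0$ does not depend on $\theta$ and $E\Lambda_0\lesssim\delta$.

Since $K\ge2$, the inequality $\omega_e>0$ implies $|U_e-\tau|\le\max_m\alpha^m_{e_m}$. This maximum exceeds $\sqrt\varrho$ on a fraction of cells at most $q^2/\varrho\le5\varrho/\mu$. Therefore
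$$[\psi]+\|\omega\|\le\nu:=[\psi]+\big(\langle1\{|U-\tau|\le\sqrt\varrho\}\rangle+5\varrho/\mu\big)^{1/2}.$$
By (D3) and the uniform marginals, $\nu=o_p(1)$.

Combining these bounds, the right side of (B.2) is at least
$$\{c_0-\kappa(\Gamma+M^{-1/2}+\nu)\}q^2-\kappa(M\delta+\Lambda+\Lambda_0)q-\nu\|W\|_*,$$
with a constant $\kappa$ that does not depend on $M$. None of $\Gamma,\Lambda,\Lambda_0,\nu$ depends on $\theta$ or $W$. By Markov's inequality, we can choose $M$ so that, for large $L$ and with probability at least $1-\pi$, the expression in braces exceeds $c_0/2$ and $\Lambda+\Lambda_0\le M\delta$. The bound $2\kappa M\delta q\le c_0q^2/4+4\kappa^2M^2\delta^2/c_0$ completes the proof. ∎

**Proof of Theorem 3.4.** Put $\hat S=S(\hat\theta)$. By Lemma A.2, $\|\hat S-S_0\|\le\eta^{1/8}$ with probability tending to one. Proposition B.1 with $\varrho=\eta^{1/8}$ and $W=0$, together with (2), gives $\|\hat S-S_0\|=O_p(\delta)$.

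For $\theta\in\Theta_B$,
$$N^{-1}\sum_tS(\theta)_tS(\theta)_t'=\mathbf R\Sigma_1(\theta)\mathbf R'/p_1 .$$
The values of this matrix at $\hat\theta$ and $\theta_0$ differ by $O_p(\delta)$ in operator norm. We use the Davis–Kahan theorem (Yu, Wang and Samworth, 2015, Corollary 1): corresponding unit eigenvectors of two symmetric matrices differ, up to sign, by at most $2^{3/2}$ times the operator norm of the difference, divided by the eigenvalue gap of the reference matrix. Here the gaps are at least $\mu$. This gives (3) for $\hat{\mathbf R}$, and symmetrically for $\hat{\mathbf C}$. The bound for the factors follows from $\mathbf F_t=\mathbf R'S(\theta)_t\mathbf C/(p_1p_2)$. ∎

**Proof of Theorem 4.1.** Padding with zeros shows that $S_0\in\mathcal C$, so Lemma A.2 applies to $\check S$. By Weyl's inequality for singular values, the square roots of the eigenvalues of $N^{-1}\sum_t\check S_t\check S_t'$ differ from those for $S_0$ by at most $\|\check S-S_0\|$. The first $k_1$ eigenvalues are thus at least $\mu-o_p(1)$, and the rest are $O_p(\sqrt\eta)$. Columns are treated in the same way. ∎

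### C. Proof of Theorem 3.5

Fix a window of length $h$ and write $Z=Z^I$.

**Case (b).** The inequalities in (G1) and (G2) hold trivially for overlapping sets, because then $\gamma(A,A')\ge1$. Under either condition,
$$|EZ_eZ_{e'}|\lesssim h\gamma_{ee'} .\tag{C.1}$$
This is immediate under (G1), or if $e=e'$. Under (G2) with $e\ne e'$, the left side is $\lesssim\min\{h^2,\gamma_{ee'}^2\}$. Averaging (C.1) over pairs of cells in a slice proves (D1).

Next take four cells, not necessarily distinct. Label them so that $\gamma_{12}$ is the largest of the six coefficients, and put $g=\gamma_{13}+\gamma_{14}+\gamma_{23}+\gamma_{24}$. We claim that
$$|\mathrm{cov}(Z_1Z_2,Z_3Z_4)|\lesssim(h^2+\gamma_{12})g .$$
Under (G1), both $EZ_1^2Z_2^2$ and $EZ_3^2Z_4^2$ are at most $h^2+\gamma_{12}$, and the claim follows. Under (G2) with four distinct cells, the covariance is $\lesssim\min\{h^4,g^2\}\le h^2g$. Under (G2) with a repeated cell, $\gamma_{12}\ge1$ and the covariance is at most $\min\{1,g^2\}\le g$. This proves the claim.

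Also $|EZ_1Z_2\,EZ_3Z_4|\lesssim h^2\gamma_{12}$. Hence, for any labeling,
$$|EZ_1Z_2Z_3Z_4|\lesssim h^2\sum_{x\ne y}\gamma_{xy}+\sum_{x,y,z\text{ distinct}}\gamma_{xy}\gamma_{yz},\tag{C.2}$$
where the sums run over labels.

The trace bound $\|A\|_{\rm op}^4\le\mathrm{tr}\{(AA')^2\}$ shows that $[vZ]_3^4$ is at most the average of the product of $vZ$ over the four cells
$$(i,j,t_1),\quad(i,j',t_2),\quad(i',j',t_3),\quad(i',j,t_4),$$
with all eight indices independent and uniform. Given one of these cells, any other is uniform on a slice or on the whole array. So each $\gamma_{xy}$ has average at most $\delta^2$.

Any three of the cells are consecutive on this cycle, and either end cell of the three is uniform on a slice given the other two. In a product $\gamma_{xy}\gamma_{yz}$, at least one end cell occurs in only one factor. Averaging over that cell first shows that the product has average at most $\delta^4$. By (C.2),
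$$E[vZ]_3^4\lesssim h^2\delta^2+\delta^4\lesssim h^2\delta^2\qquad\text{for }h\ge\delta .$$
The other directions are symmetric, so (D2) holds.

For (D3) we use the iterated Cauchy–Schwarz argument of Conlon et al. (2012). Starting from $\langle Zf_1f_2f_3\rangle$, apply Cauchy–Schwarz in $i$, then in the two resulting copies of $j$, and then in the four copies of $t$. This removes $f_1,f_2,f_3$ in turn and gives
$$[Z]^8\le\Big\langle\prod_{a,b,c\in\{0,1\}}Z_{(i_{bc},\,j_{ac},\,t_{ab})}\Big\rangle .$$
Any two of these eight cells share at most one index variable. The expectation of the product is the covariance of one factor with the product of the other seven. Under (G1) or (G2), it is at most the sum of the seven corresponding coefficients, each of which has average at most $\delta^2$. Thus $\eta^8\le7\delta^2$.

The same covariance bound, applied to the trace bound for $\mathrm{mat}(Z)$, gives
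$$\bar\eta^4\le2\delta_\gamma^2+\bar\gamma,\tag{C.3}$$
where $\bar\gamma$ is the average of $\gamma_{ee'}$ over pairs of cells that agree except possibly in the $m$-th index. Only the four corners of a rectangle in $\mathrm{mat}(Z)$ enter this bound.

**Case (a).** With $\gamma_{ee'}=1\{e=e'\}$, condition (G1) holds for $|A|+|A'|\le4$, and $\delta_\gamma=1/L$. The proofs of (D1), (D2) and (C.3) used nothing more. The longest direction has length at least $L$. Choosing it as $m$ in (C.3) gives $\eta^4\le\bar\eta^4\le3/L$.

**Case (c).** Pairwise independence gives $Ez_l^2\le h/L^2\le h/d^2$. Bounding the spectral norm by the Frobenius norm gives $E[vZ]_m^2\le h/d$.

**Case (d).** The tail bound gives $Ez_l^4\lesssim D^2/L^4$. Take $1/6$-nets of the three unit balls in the definition of $[vZ]$. There are at most $13^{p_1+p_2+T}$ triples, and $[vZ]$ is at most twice the maximum over them. Each triple has weights with $\sum_ew_e^2\le1/N$. A union bound yields
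$$E[vZ]^2\lesssim D(p_1+p_2+T)/N\le3\delta^2 .$$
Since $[vZ]_m\le[vZ]$, both (D2) and (D3) follow. ∎

### D. Proof of Theorem 3.6

**(i)** We use Assouad's method. The slices obtained by fixing the index with the largest range have $L^2$ cells each. Put $b=\lfloor\delta^2L^2\rfloor$. Divide each such slice into $n=\lceil L^2/b\rceil\le4/\delta^2$ groups of at most $b$ cells. All cells in a group share one $N(-\Phi^{-1}(\tau),1)$ error, independently across groups. Then (G1) holds with $\gamma$ the indicator of belonging to the same group, and $\delta_\gamma^2\le b/L^2\le\delta^2$.

Pair these slices. On the $l$-th pair, let $S_0$ take the constant values $\sqrt{1+s_l\delta/2}$ and $\sqrt{1-s_l\delta/2}$, where $s_l=\pm1$. On an unpaired slice let $S_0=1$. These arrays satisfy Assumption 3.1.

Changing one sign $s_l$ moves the values on two slices by an amount between $\delta/2$ and $\delta$. The resulting Kullback–Leibler divergence is at most $n\delta^2\le4$. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). Under uniform random signs, any rule therefore gets an expected fraction at least $c_1=e^{-4}/4$ of them wrong. The fraction is then at least $c_1/2$ with probability at least $c_1/2$.

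Apply this to the rule that picks, on each pair of slices, the sign nearest to $\hat S$. Each wrong sign forces a mean squared error of at least $\delta^2/16$ on that pair. This proves (i).

**(ii)** Let $G_+$ and $G_-$ be normal distribution functions with $\tau$-quantiles $2$ and $-2$. Choose their scales so that $G_\pm(1)=\tau\mp\min\{\tau,1-\tau\}/2$. Then $(G_++G_-)/2$ has $\tau$-quantile $1$.

For sign vectors $u,v,w$, let $P_{uvw}$ make the $X_{ijt}$ independent with laws $G_{u_iv_jw_t}$. This model has $S_{0,ijt}=2u_iv_jw_t$.

Let $P_0$ be the average of all $P_{uvw}$. Under uniform signs, the variables $u_iv_jw_t$ are three-wise independent, because a product of one, two or three distinct ones contains some sign to an odd power. Under $P_0$, the observations are therefore three-wise independent with marginal law $(G_++G_-)/2$. This model has $S_0\equiv1$. In all these models we take $U_e$ to be the probability integral transforms.

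Since $\|2uvw-1\|\ge1$, the events $\{\|\hat S-1\|<1/2\}$ and $\{\|\hat S-2uvw\|<1/2\}$ are disjoint. Averaging over the signs gives
$$P_0(\|\hat S-1\|<1/2)+\operatorname{ave}_{u,v,w}P_{uvw}(\|\hat S-2uvw\|<1/2)\le1,$$
which proves (ii).

**(iii)** Here $d=p_1$. Let $\beta\asymp1/d$ solve $(1-\beta)^d=3/4$. Let $Y=(Y_1,\dots,Y_d)$ have independent uniform coordinates, and put $\bar\psi=d^{-1}\sum_i(\tau-1\{Y_i\le\tau\})$.

The event that no $Y_i$ lies in $(\tau-\tau\beta,\ \tau+(1-\tau)\beta)$ has probability $3/4$ and is independent of $\bar\psi$. Let $\mathcal E$ be the two thirds of this event on which $\bar\psi$ is largest, splitting ties. Then $P(\mathcal E)=1/2$. By the central limit theorem and uniform integrability, $\xi:=E(\bar\psi\mid\mathcal E)\asymp d^{-1/2}$.

Draw independent uniform signs $v_j$ and $w_t$. Given these, draw the vectors $(U_{ijt})_{i\le d}$ independently over $(j,t)$. Use the law of $Y$ given $\mathcal E$ if $v_j\ne w_t$, and given $\mathcal E^c$ otherwise.

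The signs $v_jw_t$ are three-wise independent, so any three of these vectors are independent copies of $Y$. In particular, the $U_e$ are three-wise independent. With $m=1$, a rectangle in $\mathrm{mat}(Z)$ meets at most two of the vectors. Thus (C.3) holds as under independence and gives $\eta^4\le2/L^2+1/d$, which is (D3). Set $S_0\equiv1$ and $\varepsilon_e=\Phi^{-1}(U_e)-\Phi^{-1}(\tau)$, so that $|\varepsilon_e|\ge|U_e-\tau|$.

We first exhibit a parameter with small loss. Put $s=\min\{\tau,1-\tau\}\beta/4$ and
$$S^*_{ijt}=\frac{1+sv_j}{1+sw_t}.$$
After rescaling its factors, this array belongs to $S(\Theta_2)$. The difference $\Delta^*=S^*-1$ vanishes where $v_j=w_t$. Elsewhere $|\Delta^*_e|\le4s\le|\varepsilon_e|$. By (A.1), $\mathbb M(S_0)-\mathbb M(S^*)=\langle\psi\Delta^*\rangle$.

Given the signs, this quantity has mean $\xi\langle\Delta^*\rangle$ and variance $O(s^2/N)=o(\xi^2s^4)$. The growth condition implies that $\langle v\rangle$ and $\langle w\rangle$ are $o_p(s)$. Hence
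$$\langle\Delta^*\rangle=\frac{(1+s\langle v\rangle)(1-s\langle w\rangle)}{1-s^2}-1=s^2(1+o_p(1)).$$
For some $c_2>0$, with probability tending to one,
$$\mathbb M(S_0)-\mathbb M(S(\hat\theta))\ge\mathbb M(S_0)-\mathbb M(S^*)\ge c_2d^{-5/2}.\tag{D.1}$$

Now let $\theta\in\Theta_2$, put $\Delta=S(\theta)-S_0$, and suppose that $\|\Delta\|\le x/d$. Lemma A.1 gives $\Delta_e=(1+a^1_i)(1+a^2_j)(1+a^3_t)-1$ with $\|a\|\lesssim x/d$. Apply the bounds in case (c) of Section C to the linear and bilinear terms. By (A.1), uniformly in such $\theta$,
$$\mathbb M(S_0)-\mathbb M(S(\theta))\le\langle\psi\Delta\rangle\le O_p(L^{-1})\|a\|+O_p(d^{-1/2})\|a\|^2+\|a\|^3 .$$
Since $L^{-1}=o(d^{-3/2})$, the right side is at most $\{x^2O_p(1)+o_p(1)\}d^{-5/2}$, where the $O_p(1)$ term does not depend on $x$. Comparison with (D.1) proves (iii). ∎

### E. Proof of Theorem 5.1

By Lemma A.2, $\|\tilde S-S_0\|=o_p(\varrho)$. The array $S(\tilde\theta)$ is obtained from $\tilde S$ by a row projection and a column projection. By the Eckart–Young theorem, each projection alone changes $\tilde S$ by at most $\|\tilde S-S_0\|$. Thus $\|S(\tilde\theta)-S_0\|=o_p(\varrho)$.

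By Weyl's inequality, $\Sigma_1(\tilde\theta),\Sigma_2(\tilde\theta)\succeq(\mu/2)\mathbb I$ with probability tending to one. Apply Lemma A.1(ii) with $\theta_1=\tilde\theta$, $\theta_2=\theta_0$, and $\mu/2$ in place of $\mu$. With probability tending to one, it gives $\theta_*\in\mathcal K$ with $S(\theta_*)=S_0$. We work on this event.

For $\theta\in\mathcal K$, the increment $\theta-\theta_*$ is admissible at $\tilde\theta$. Lemma A.1(i) and (A.3) give
$$\|S(\theta)-S_0\|\asymp\|\theta-\theta_*\|\le2\varrho .$$
Also, $\mathbf R'\mathbf R/p_1$ and $\mathbf C'\mathbf C/p_2$ lie between $\mathbb I$ and $(1+\varrho^2)\mathbb I$. Normalizing and rotating therefore shows that $S(\theta)\in S(\Theta_{3B})$. Proposition B.1 applies with $3B$ in place of $B$ and a constant multiple of $\varrho$.

Put $q_n=\|\theta^{(n)}-\theta_*\|$ and $W_n=\ell_n(\theta_*)-S_0$. By (A.3), $\|W_n\|_*\lesssim q_n^2\le4\varrho^2$. By (A.1) and Cauchy–Schwarz,
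$$\mathbb M(\ell_n(\theta_*))-\mathbb M(S_0)\le\big([\psi]+\langle1\{|\varepsilon|<|W_n|\}\rangle^{1/2}\big)\|W_n\|_* .$$
The average of the indicators is at most $\langle1\{|\varepsilon|\le\varrho\}\rangle+\|W_n\|^2/\varrho^2$. Since the densities are bounded near zero, this is $o_p(1)$ uniformly in $n$. By the definition of $\theta^{(n+1)}$,
$$\mathbb M(\ell_n(\theta^{(n+1)}))-\mathbb M(S_0)\le o_p(1)\,q_n^2 .$$

Bound the left side from below by Proposition B.1 with $W=\ell_n(\theta^{(n+1)})-S(\theta^{(n+1)})$. By (A.3), $\|W\|_*\lesssim q_n^2+q_{n+1}^2$. On the event of that proposition, for all $n$ at once,
$$c'q_{n+1}^2\le\kappa_\pi\delta^2+\nu'(q_n^2+q_{n+1}^2),$$
where $c'>0$ and $\nu'=o_p(1)$ do not depend on $n$. When $\nu'\le c'/5$, this gives
$$q_{n+1}^2\le\frac{5\kappa_\pi}{4c'}\,\delta^2+\frac{q_n^2}4 .$$
Hence $q_n^2\lesssim\kappa_\pi\delta^2+4^{-n}$, and $q_n=O_p(\delta)$ for $n\ge\log_2(1/\delta)$. The passage from the common component to (3) is the same as in the proof of Theorem 3.4. ∎
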